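# A soft thresholding law for edges under gradient fitting with second order ℓ₁ regularization and vanishing blur

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the denoising functional formed by an $L_2$ data term, an $L_2$ gradient fitting term with weight $\alpha$, and the $L_1$ norm of the Hessian with weight $\beta$, for periodic images in dimension $d\ge2$. The data are a bounded image, blurred by a radially decreasing mollifier of width $\varepsilon$, plus bounded noise. Although the regularizer excludes jumps, edges survive as $\varepsilon\to0$ and obey an exact law: a jump of height $a$ becomes a jump of height $\operatorname{sgn}(a)(|a|-2\beta/\alpha)_+$. In 2d and for vanishing noise we prove this on the scale $\varepsilon$ at every jump point of every bounded image. For piecewise $C^2$ images with $C^2$ edges and noise of amplitude $O(\varepsilon)$ we prove in every dimension that, away from corners and junctions, each limit point of the minimizers has exactly these jumps and no other singular part in its derivative. Where the image is continuous, noise of amplitude below $\beta/(\alpha\sqrt d)$ leaves the minimizers bounded in $H^1$, and this amplitude is optimal. For small noise, the law carries over to the finite difference model when the blur covers many pixels.

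*Short title:* Soft thresholding of edges by gradient fitting

*AMS Subject Classification:* 49N60, 49J45, 94A08, 65K10

*Key words:* gradient fitting, bounded Hessian, edge preservation, staircasing, soft thresholding, taut string, duality.

## 1 Introduction

A denoising method is judged largely by what it does to edges. The Rudin–Osher–Fatemi (ROF) model [15] keeps them, but breaks noisy ramps into steps. Penalizing the Hessian prevents these steps. It also destroys the true jumps, since functions of bounded Hessian belong to $W^{1,1}$. Didas, Setzer and Steidl [8] proposed to repair this by fitting the gradient of the data $g$ as well, that is, by minimizing

$$F(u)=\frac12\|g-u\|_2^2+\frac\alpha2\|\nabla g-\nabla u\|_2^2+\beta\|\nabla^2u\|_1,\qquad \alpha,\beta>0. \tag{1}$$

They identified the discrete minimizers in 1d as splines, and they observed in 2d experiments that both blurring and staircasing can be avoided. We ask which edges (1) keeps, and with what contrast.

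If $g$ has a jump, then (1) is identically $+\infty$. We therefore take a bounded periodic image $f$, blur it with a radially decreasing mollifier of width $\varepsilon$, add noise of amplitude $\eta\le\beta/(\alpha\sqrt d)$, and let $\varepsilon\to0$. No bound on the derivatives of the noise is assumed. The answer is the soft thresholding rule

$$[u]=T([f]),\qquad T(a):=\operatorname{sgn}(a)\Big(|a|-\frac{2\beta}{\alpha}\Big)_+, \tag{2}$$

where $[\,\cdot\,]$ denotes the jump. Neither the curvature of the edge, nor the size of the object, nor the rest of the image enters (2). We prove the following.

- In 2d and for $\eta\to0$, the minimizers, magnified by $1/\varepsilon$ about any jump point of any bounded image, converge up to constants to an explicit profile. It has height $T([f])$ and is no wider than the blur. An averaged version holds in all dimensions and with noise (Theorem 3.4).
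- If $f$ is piecewise $C^2$ with $C^2$ edges and $\eta=O(\varepsilon)$, then, away from corners and junctions, every limit point of the minimizers is piecewise $H^1$ and satisfies (2) (Theorem 3.5).
- Where $f$ is continuous and $\eta$ stays below $\beta/(\alpha\sqrt d)$, the minimizers are bounded in $H^1$, so no artificial edge forms. Where $f\in H^2$ and there is no noise, no artificial crease forms either (Theorem 3.3).
- The noise bound is optimal, and two is the only order of regularization with a contrast threshold (Proposition 3.6).
- For bounded images of bounded variation, the finite difference model has the same edge profiles up to a small error, provided that $\eta$ and the ratio of pixel size to $\varepsilon$ are small (Theorem 3.7).

We do not prove that the limit point is unique, and we do not treat edges whose width is comparable to one pixel.

The general results on jumps in variational denoising that we know of are inequalities. For the ROF model, Caselles, Chambolle and Novaga [3] proved that no new jumps arise and that $|[u]|\le|[f]|$. The actual loss of contrast depends on the size and shape of the objects [17]. Valkonen [18] and Chambolle and Łasica [4] extended jump inclusion to other regularizers, including certain higher order ones, with fidelity terms that contain no derivatives. The usual way to reconcile jumps with higher order smoothing is to change the regularizer [1, 2, 5]; a nonconvex model in 1d is analyzed in [6]. Denoising of gradients is studied, mainly numerically, in [10]. We are not aware of an earlier identity like (2) for a convex model in dimension $d\ge2$, or of an analysis of (1) at edges.

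The reason for (2) is that the gradient fitting term and the regularizer both contribute two derivatives to the optimality condition. The residual $g-u$ is therefore a singular integral of the bounded dual variable, and its mean oscillation is $O(\beta/\alpha)$ on all scales. We use this to localize the duality gap by a Caccioppoli argument. The local estimate takes the place of the level set comparison used for the ROF model.

Section 2 solves the contact problem for a single blurred step. In Section 3 we fix the setting (3.1), derive the local estimate from the dual formulation (3.2) and prove the main theorems (3.3). We then turn to other orders and stronger noise (3.4) and to the discrete model (3.5). Two technical lemmas are deferred to the appendix.

## 2 Edge profiles in 1d

### 2.1 Setting

Throughout the paper we put

$$\lambda:=\beta/\alpha,\qquad \mu:=1/\alpha .$$

Let $\rho\in C^\infty(\mathbb R^d)$ be nonnegative, radial, radially nonincreasing and supported in the closed unit ball, with $\int\rho=1$. Set $\rho_\varepsilon:=\varepsilon^{-d}\rho(\cdot/\varepsilon)$. The function

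$$k(s):=\int_{\mathbb R^{d-1}}\rho(s,y)\,dy$$

is smooth, even and nonincreasing on $[0,\infty)$. It vanishes for $|s|\ge1$ and has integral one. A step of height $a$ blurred by $\rho$ has slope $ak$.

### 2.2 Contact problem

On the scale of the blur the first term of (1) is of lower order. In 1d the other two terms form the ROF functional for the derivative. Its optimality condition asks for a function which

- stays within distance $\lambda$ of the blurred step,
- bends upwards only at the upper boundary of this tube, and downwards only at the lower one.

This is the classical taut string problem [7, 12]. Here, however, the tube surrounds the signal itself and not its primitive. The solution is obtained by cutting off the top of the slope, as is familiar from the ROF model. For $a\ge0$ let

$$c(a):=\min\Big\{c\ge0:\int_{\mathbb R}(ak-c)_+\le2\lambda\Big\},\qquad p(a,s):=\min\{ak(s),c(a)\},$$

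and let $p(-a,s):=-p(a,s)$. The position of the string in the tube is

$$\theta(a,s):=\frac1\lambda\int_0^s\big(p(a,s')-ak(s')\big)\,ds'.$$

Subscripts $a$ and $s$ will denote partial derivatives. Only the following facts are used later.

**Lemma 2.1** *For every $a\in\mathbb R$ and $M>0$:*

i) *$p(a,s)=0$ for $|s|\ge1$, and $\int p(a,s)\,ds=T(a)$;*

ii) *$|\theta|\le1$, $\ \lambda\theta_s=p-ak$, and $\theta p_s=|p_s|$ for almost every $s$;*

iii) *$p$ and $\theta$ are Lipschitz on $[-M,M]\times\mathbb R$.*

**Proof.** By symmetry let $a\ge0$. The function $ak-p=(ak-c(a))_+$ is even and has integral $\min\{a,2\lambda\}$. This gives i) and $|\theta|\le1$.

If $a\le2\lambda$, then $p=0$. Otherwise $\{ak>c(a)\}$ is an interval symmetric about $0$. Inside it, $p_s=0$. Outside it, $\theta=-\operatorname{sgn}s$ and $p_s=ak'$. This proves ii).

For $a'>a$ we have $a'k-c(a)-k(0)(a'-a)\le ak-c(a)$. Hence $0\le c(a')-c(a)\le k(0)(a'-a)$, which implies iii). □

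## 3 Second order regularization in 2d and higher dimensions

### 3.1 Setting

Let $\Omega:=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. Matrices carry the Frobenius norm $|\cdot|$ and the inner product "$:$". We read $\|\nabla^2u\|_1$ as the total mass of $\nabla^2u$ if this is a measure, and as $+\infty$ otherwise. We equip $H^1(\Omega)$ with the inner product

$$\langle v,w\rangle_A:=\int_\Omega(\mu vw+\nabla v\cdot\nabla w).$$

Then $F(u)/\alpha=\frac12\|g-u\|_A^2+\lambda\|\nabla^2u\|_1$. For $g\in H^1(\Omega)$ there is a unique minimizer $Sg$. Being a proximal map, $S$ is nonexpansive in $\|\cdot\|_A$.

For an image $f\in L_\infty(\Omega)$ and $0<\varepsilon\le1/8$ we consider

$$g_\varepsilon:=\rho_\varepsilon*f+\xi_\varepsilon,\qquad u_\varepsilon:=Sg_\varepsilon,\qquad \xi_\varepsilon\in C^\infty(\Omega),\quad \eta_\varepsilon:=\|\xi_\varepsilon\|_\infty\le\lambda/\sqrt d. \tag{3}$$

Balls $B_r,B_{2r},\dots$ in one statement are concentric, and $r\le1/8$. Constants $C$ may depend on $d,\alpha,\beta,\rho$ and, unless stated otherwise, on $f$ and on the balls. They never depend on $\varepsilon$ or on the noise.

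### 3.2 Dual formulation and a local estimate

**Lemma 3.1** *Let $g\in H^2(\Omega)$ and $u=Sg$. With constants independent of $g$:*

i) *$\|u\|_{H^j}\le C\|g\|_{H^j}$ for $j=1,2$, and $\|\nabla^2u\|_1\le\|\nabla^2g\|_1$.*

ii) *There is a symmetric matrix field $\sigma$ with $|\sigma|\le1$ and $\sigma:\nabla^2u=|\nabla^2u|$ a.e. such that*

$$\langle g-u,\varphi\rangle_A=\lambda\int\sigma:\nabla^2\varphi\qquad\text{for all }\varphi\in H^2(\Omega). \tag{4}$$

iii) *$\|g-u\|_{BMO}\le C$, and $\|g-u\|_q\le C_q$ for every $q<\infty$.*

**Proof.** i) The map $S$ is nonexpansive, fixes $0$ and commutes with translations. Hence $\|u\|_A\le\|g\|_A$ and $\|u(\cdot+y)-u\|_A\le\|g(\cdot+y)-g\|_A$ for all $y$. This gives the Sobolev bounds. The last bound follows from $F(u)\le F(g)$.

ii) Since the regularizer is a seminorm, optimality means $\langle g-u,\varphi\rangle_A\le\lambda\|\nabla^2\varphi\|_1$ for all $\varphi$, with equality for $\varphi=u$. The Hahn–Banach theorem, applied in $L_1$ to the functional $\nabla^2\varphi\mapsto\lambda^{-1}\langle g-u,\varphi\rangle_A$, yields (4) with $|\sigma|\le1$. Taking $\varphi=u$ gives $\sigma:\nabla^2u=|\nabla^2u|$.

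iii) By (4) we have $g-u=\lambda\sum_{i,j}\partial_i\partial_j(\mu-\Delta)^{-1}\sigma_{ij}$. The operators in this sum are Calderón–Zygmund operators, so they map $L_\infty$ boundedly into $BMO$ [16, Chapters IV and VI]. Since $g-u$ has mean zero, the John–Nirenberg inequality gives the $L_q$ bounds. □

The next estimate compares $u$ with any pair $(v,\tau)$ that nearly satisfies the optimality conditions in one ball. The data outside the ball do not appear in it.

**Proposition 3.2** *Let $g\in H^2(\Omega)$ and $u=Sg$. Suppose that $g=g_0+\xi$ on $B_{2r}$, where $g_0,\xi\in H^1(B_{2r})$ and $|\xi|\le\eta\le\lambda/\sqrt d$. Let $v\in H^2(B_{2r})$, let $\tau$ be a Lipschitz symmetric matrix field with $|\tau|\le1$, and let $|g|,|v|\le M$ on $B_{2r}$. Put*

$$\mathcal E:=\int_{B_{2r}}|\nabla(g_0-v)+\lambda\operatorname{div}\tau|^2+\int_{B_{2r}}\big(|\nabla^2v|-\tau:\nabla^2v\big)+\eta\int_{B_{2r}}\big(|\nabla^2v|+|\operatorname{div}\tau|^2\big).$$

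*Then, with $C$ depending only on $d,\alpha,\beta,M$,*

$$\int_{B_r}|\nabla(u-v)|^2\le C\big(r^{d-2}+\mathcal E\big), \tag{5}$$

$$\int_{B_r}|\nabla(u-v)|^2\le C\big(r^{d/2-1}\|\nabla(u-v)\|_{L_2(B_{2r}\setminus B_r)}+r^{d-1/2}+\mathcal E\big). \tag{6}$$

**Proof.** Let $\mathcal A:=B_{2r}\setminus B_r$, and let $w$ be $u-v$ minus its mean over $\mathcal A$. Since $u-v=(u-g)+(g-v)$, Lemma 3.1 iii) with $q=2d$ gives

$$\|w\|_{L_2(B_{2r})}\le Cr^{d/2},\qquad \|g-u\|_{L_2(B_{2r})}\le Cr^{(d-1)/2}. \tag{7}$$

We move the noise into the dual variable. Put $\lambda':=\lambda-\sqrt d\,\eta\ge0$ and

$$P:=\lambda\sigma-\lambda'\tau+\xi I,\qquad b:=\nabla(g_0-v)+\lambda'\operatorname{div}\tau .$$

Then $\int_{B_{2r}}|b|^2\le C\mathcal E$. Let $\varphi\in H^2$ have compact support in $B_{2r}$. Because $\int\nabla\xi\cdot\nabla\varphi=-\int\xi I:\nabla^2\varphi$, equation (4) becomes

$$\int\nabla w\cdot\nabla\varphi+\int P:\nabla^2\varphi=\int b\cdot\nabla\varphi+\mu\int(g-u)\varphi . \tag{8}$$

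From $|\lambda'\tau-\xi I|\le\lambda$ we obtain $|P|\le2\lambda$ and $P:\nabla^2u\ge0$. Therefore

$$-P:\nabla^2w\le P:\nabla^2v\le\lambda'\big(|\nabla^2v|-\tau:\nabla^2v\big)+2\sqrt d\,\eta|\nabla^2v| . \tag{9}$$

Choose $\zeta\in C_c^\infty(B_{2r})$ with $0\le\zeta\le1$, $\zeta=1$ on $B_r$ and $|\nabla^j\zeta|\le Cr^{-j}$ for $j=1,2$. We insert $\varphi=\zeta^2w$ into (8). The term $\zeta^2P:\nabla^2w$ is controlled by (9), the terms with $b$ by Young's inequality, and the last term by (7). All other terms except $\zeta^2|\nabla w|^2$ contain a derivative of $\zeta$. Thus

$$\int\zeta^2|\nabla w|^2\le C\int_{\mathcal A}(1+|w|)\Big(\frac{\zeta|\nabla w|}{r}+\frac{|w|}{r^2}\Big)+C\mathcal E+Cr^{d-1/2}.$$

By (7), the integral on the right is at most

$$Cr^{d/2-1}\big(\|\zeta\nabla w\|_{L_2(\mathcal A)}+r^{-1}\|w\|_{L_2(\mathcal A)}\big).$$

Now (5) follows from (7) and Young's inequality, and (6) follows from Poincaré's inequality on $\mathcal A$. □

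### 3.3 Edges of the solution

**No artificial edges.** We begin with regions in which the image has no edge.

**Theorem 3.3** *Let $f\in L_\infty(\Omega)$, let $u_\varepsilon$ be given by (3), and let $\varepsilon<r$.*

i) *Suppose that $f=f_0+f_1$ on $B_{3r}$, with $f_0\in H^1(B_{3r})$ and $\|f_1\|_\infty+\eta_\varepsilon\le\lambda/\sqrt d$. Then $u_\varepsilon$ is bounded in $H^1(B_r)$. In particular this holds if $f$ is continuous on $\overline{B_{3r}}$ and $\sup_\varepsilon\eta_\varepsilon<\lambda/\sqrt d$.*

ii) *If $f\in H^2(B_{3r})$ and $\xi_\varepsilon=0$, then $u_\varepsilon$ is bounded in $H^2(B_{r/2})$.*

**Proof.** i) Apply (5) with $g_0=\rho_\varepsilon*f_0$, $\xi=\rho_\varepsilon*f_1+\xi_\varepsilon$, $v=0$ and $\tau=0$. Then $\mathcal E\le\|\nabla f_0\|_{L_2(B_{3r})}^2$. The $L_2$ bound comes from Lemma 3.1 iii). For continuous $f$, take a smooth uniform approximation as $f_0$.

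ii) Combine i) with Lemma A.1. □

**The profile at a jump point.** We say that $f$ has the *jump $a$ in the direction $\nu$ at $x_0$*, where $|\nu|=1$, if for some constant $f^-$

$$f(x_0+\varepsilon z)\to f^-+a\,1_{\{z\cdot\nu>0\}}\quad\text{in }L_{1,\rm loc}(\mathbb R^d)\text{ as }\varepsilon\to0 .$$

This is the usual notion of an approximate jump point, except that we allow $a=0$. No further regularity of $f$ is needed in the next theorem.

**Theorem 3.4** *Let $f\in L_\infty(\Omega)$ have the jump $a$ in the direction $\nu$ at $x_0$. Let $u_\varepsilon$ be given by (3), and put $\eta:=\limsup_{\varepsilon\to0}\eta_\varepsilon$,*

$$U_\varepsilon(z):=u_\varepsilon(x_0+\varepsilon z),\qquad e_\varepsilon(R):=\int_{|z|<R}|\nabla U_\varepsilon(z)-p(a,z\cdot\nu)\,\nu|^2\,dz .$$

i) *For all $R\ge1$, with $C$ depending only on $d,\alpha,\beta,\rho,\|f\|_\infty$,*

$$\limsup_{\varepsilon\to0}\ R^{1-d}e_\varepsilon(R)\le C\big(R^{-1}+\eta\big).$$

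ii) *If $d=2$ and $\eta=0$, then $e_\varepsilon(R)\to0$ for every $R$. In particular, the difference of the means of $u_\varepsilon$ over the two discs of radius $\varepsilon$ centered at $x_0\pm2\varepsilon\nu$ tends to $T(a)$.*

**Proof.** i) Write $s=(x-x_0)\cdot\nu/\varepsilon$. We apply Proposition 3.2 about $x_0$ with $r=R\varepsilon$, $g_0=\rho_\varepsilon*f$ and

$$v(x)=\int_{-1}^sp(a,s')\,ds',\qquad \tau(x)=\theta(a,s)\,\nu\otimes\nu .$$

By Lemma 2.1 ii), the second integral in $\mathcal E$ vanishes and $\nabla v-\lambda\operatorname{div}\tau=\varepsilon^{-1}ak(s)\nu$. The assumption on $f$ implies that

$$\varepsilon\nabla g_0(x_0+\varepsilon z)=\big(\nabla\rho*f(x_0+\varepsilon\,\cdot)\big)(z)\to ak(z\cdot\nu)\nu$$

locally uniformly. Hence the first integral is $o(\varepsilon^{d-2})$. The integrand of the third is $O(\varepsilon^{-2})$ and vanishes for $|s|>1$. Altogether,

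$$\varepsilon^{2-d}\mathcal E\le C\eta_\varepsilon R^{d-1}+o(1). \tag{10}$$

The left-hand side of (5) equals $\varepsilon^{d-2}e_\varepsilon(R)$, so i) follows.

ii) By i), every sequence $\varepsilon\to0$ has a subsequence along which $E_j:=\lim e_\varepsilon(2^j)$ exists for all $j\ge0$. The sequence $(E_j)$ is nondecreasing. It is bounded, because $d=2$ and $\eta=0$. From (6) and (10) we get

$$E_j\le C\,(E_{j+1}-E_j)^{1/2}.$$

The right-hand side tends to zero as $j\to\infty$, so every $E_j$ is zero. The last assertion follows from Poincaré's inequality on $\{|z|<3\}$ and Lemma 2.1 i). □

**The jumps of the limit.** Theorem 3.4 concerns distances of order $\varepsilon$ from the edge. Contrast could still be gained or lost on the scales between $\varepsilon$ and $1$. We now exclude this for regular edges.

We call $f\in L_\infty(\Omega)$ a *cartoon image* if there are a closed null set $Z$ and a $C^2$ hypersurface $\Gamma$, relatively closed in $\Omega\setminus Z$, with two properties. First, $f\in H^1_{\rm loc}(\Omega\setminus(\Gamma\cup Z))$. Second, every point of $\Gamma$ is the center of a ball $B_{3r}\subset\Omega\setminus Z$ on whose closure the signed distance $t$ to $\Gamma$ is $C^2$ and on which

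$$f=f_0+a\,1_{\{t>0\}},\qquad f_0\in H^1(B_{3r}),\quad a\in C^2(\overline{B_{3r}}). \tag{11}$$

We write $\nu:=\nabla t$, and $[f]:=a$ on $\Gamma$. A typical example in 2d is an image that agrees with a $C^2$ function on each cell of a partition by finitely many $C^2$ arcs. Then $Z$ consists of the corners and junctions. The contrast $a$ may vary along an edge and cross the threshold $2\lambda$ in any way.

**Theorem 3.5** *Let $f$ be a cartoon image and let $u_\varepsilon$ be given by (3).*

i) *For every ball as in (11) and all small $\varepsilon$,*

$$\int_{B_r}\Big|\nabla u_\varepsilon-\frac1\varepsilon\,p\Big(a,\frac t\varepsilon\Big)\nu\Big|^2\le C\Big(1+\frac{\eta_\varepsilon}{\varepsilon}\Big), \tag{12}$$

$$\int_{\Gamma\cap B_{r/2}}\big|u_\varepsilon(y+\varepsilon\nu)-u_\varepsilon(y-\varepsilon\nu)-T([f](y))\big|^2\,d\mathcal H^{d-1}(y)\le C(\varepsilon+\eta_\varepsilon). \tag{13}$$

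ii) *Let $\eta_\varepsilon=O(\varepsilon)$. Then every sequence $\varepsilon\to0$ has a subsequence along which $u_\varepsilon$ converges in $L_2(\Omega)$. The distributional derivative of every such limit $u$ satisfies*

$$Du=\nabla u\,dx+T([f])\,\nu\,\mathcal H^{d-1}|_\Gamma\quad\text{in }\Omega\setminus Z,\qquad \nabla u\in L_{2,\rm loc}(\Omega\setminus Z).$$

**Proof.** i) The profile is only Lipschitz in $a$, so we smooth it. Let $\tilde p:=p*\omega_\varepsilon$, where $\omega_\varepsilon$ is a standard mollifier of radius $\varepsilon$ in the $(a,s)$ plane. Then $\tilde p=0$ for $|s|\ge2$. For bounded $a$, Lemma 2.1 iii) gives

$$|\tilde p-p|\le C\varepsilon,\qquad |\tilde p|+|\tilde p_a|+|\tilde p_s|\le C,\qquad |\tilde p_{aa}|\le C/\varepsilon . \tag{14}$$

Since $\theta$ is Lipschitz and $|p_s|=\theta p_s$ is bounded, we also have

$$|\tilde p_s|\le(\theta p_s)*\omega_\varepsilon\le\theta\tilde p_s+C\varepsilon . \tag{15}$$

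We use Proposition 3.2 with $g_0=\rho_\varepsilon*f$ and

$$v_\varepsilon(x):=\int_{-2}^{t(x)/\varepsilon}\tilde p(a(x),s)\,ds,\qquad \tau(x):=\theta\Big(a(x),\frac{t(x)}\varepsilon\Big)\nu\otimes\nu .$$

Below, $p$, $\tilde p$, $\theta$ and their derivatives are evaluated at $(a,t/\varepsilon)$. We estimate the three integrals in $\mathcal E$.

*First integral.* By (14) and Lemma 2.1,

$$\nabla v_\varepsilon=\varepsilon^{-1}p\,\nu+O(1),\qquad \lambda\operatorname{div}\tau=\varepsilon^{-1}\big(p-ak(t/\varepsilon)\big)\nu+O(1). \tag{16}$$

Hence $\nabla v_\varepsilon-\lambda\operatorname{div}\tau=\varepsilon^{-1}ak(t/\varepsilon)\nu+O(1)$. By Lemma A.2 the first integral is bounded.

*Second integral.* The layer $\{|t|<2\varepsilon\}$ has volume $O(\varepsilon)$. In this layer (14) gives

$$\nabla^2v_\varepsilon=\varepsilon^{-2}\tilde p_s\,\nu\otimes\nu+O(\varepsilon^{-1}).$$

By (15), it follows that $|\nabla^2v_\varepsilon|-\tau:\nabla^2v_\varepsilon\le C/\varepsilon$ there. So the layer contributes $O(1)$.

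For $t\le-2\varepsilon$ we have $v_\varepsilon=0$. For $t\ge2\varepsilon$ we have $v_\varepsilon=\tilde T\circ a$, where $\tilde T$ is a mollification of $T$. The function $\tilde T$ is the difference of two smooth convex functions with Lipschitz constant at most one. Let $\phi$ be one of them, and let $0\le\chi\in C_c^\infty(B_{3r})$ equal $1$ on $B_{2r}$. Then

$$\int_{B_{2r}}\phi''(a)|\nabla a|^2\le\int\chi\,\nabla(\phi'(a))\cdot\nabla a=-\int\phi'(a)\operatorname{div}(\chi\nabla a)\le C .$$

Therefore $\int_{B_{2r}}|\nabla^2(\tilde T\circ a)|\le C$, and the second integral is bounded.

*Third integral.* The same estimates show that $\int_{B_{2r}}(|\nabla^2v_\varepsilon|+|\operatorname{div}\tau|^2)\le C/\varepsilon$.

Now (5) yields

$$\int_{B_r}|\nabla(u_\varepsilon-v_\varepsilon)|^2\le C(1+\eta_\varepsilon/\varepsilon), \tag{17}$$

and (12) follows from (16). For $y\in\Gamma\cap B_{r/2}$, Lemma 2.1 gives

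$$\int_{-\varepsilon}^{\varepsilon}\varepsilon^{-1}p\big(a(y+s\nu),s/\varepsilon\big)\,ds=T(a(y))+O(\varepsilon).$$

Integrating $\nabla u_\varepsilon$ along these normal segments, we obtain (13) from the Cauchy–Schwarz inequality and (12).

ii) By Lemma 3.1 iii), $u_\varepsilon$ is bounded in $L_4(\Omega)$. By Theorem 3.3 i), it is bounded in $H^1_{\rm loc}(\Omega\setminus(\Gamma\cup Z))$. Near a point of $\Gamma$, the functions $v_\varepsilon$ converge to $T(a)1_{\{t>0\}}$ in $L_2(B_r)$, and $u_\varepsilon-v_\varepsilon$ is bounded in $H^1(B_r)$ by (17).

Rellich's theorem gives a subsequence that converges in $L_{2,\rm loc}(\Omega\setminus Z)$. Since $Z$ is a null set, the $L_4$ bound upgrades this to convergence in $L_2(\Omega)$. Every limit $u$ belongs to $H^1_{\rm loc}(\Omega\setminus(\Gamma\cup Z))$ and satisfies $u-T(a)1_{\{t>0\}}\in H^1(B_r)$. As $T\circ a$ is Lipschitz, this is the assertion. □

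Junctions have to be excluded in ii). Suppose that three straight edges of a piecewise constant image in 2d meet at a point, with counterclockwise jumps $a_1+a_2+a_3=0$. On almost every small circle about this point, the integral of $|\nabla u|$ is at least $|T(a_1)+T(a_2)+T(a_3)|$. If this number is positive, then $\nabla u$ is not square integrable near the junction.

### 3.4 Other orders and stronger noise

Let $S_m$ be the solution map of (1) with $\nabla^2u$ replaced by $\nabla^mu$, so that $S_2=S$.

**Proposition 3.6** *Let $f\in L_\infty(\Omega)$ and let $g_\varepsilon$ be as in (3).*

i) *$S_1g_\varepsilon-g_\varepsilon$ is bounded in $H^1(\Omega)$. Thus, if $\eta_\varepsilon\to0$, every limit point differs from $f$ by an $H^1$ function, and all jumps keep their height.*

ii) *For $m\ge3$, $S_mg_\varepsilon$ is bounded in $H^1(\Omega)$. Thus no jump survives.*

iii) *For every $\eta>\lambda/\sqrt d$ there are smooth $\xi_n$ with $\|\xi_n\|_\infty\le\eta$ such that $S\xi_n$ is unbounded in $H^1$ on every ball.*

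**Proof.** i) For $u=S_1g$, optimality gives $\langle g-u,\varphi\rangle_A\le\lambda\|\nabla\varphi\|_1$. With $\varphi=g-u$ we get $\|g-u\|_A\le\lambda$.

ii) Comparing $u=S_mg$ with $0$ gives

$$\tfrac12\|u\|_A^2+\lambda\|\nabla^mu\|_1\le\langle g,u\rangle_A\le\|g\|_\infty\big(\mu\|u\|_1+\|\Delta u\|_1\big).$$

For $m\ge3$ and every $\kappa>0$ we have the interpolation inequality $\|\Delta u\|_1\le\kappa\|\nabla^mu\|_1+C_\kappa\|u\|_1$. Choosing $\kappa$ small proves the claim.

iii) We use Ornstein's theorem [13]. It states that if $L,L_1,\dots,L_N$ are homogeneous differential operators of the same order with constant coefficients, and $L$ is not a linear combination of the $L_j$, then no estimate $\|L\varphi\|_1\le C\sum_j\|L_j\varphi\|_1$ holds on $C_c^\infty((0,1)^d)$.

This applies to $L=\Delta$ and the entries of $\nabla^2-\frac1dI\Delta$, since the latter annihilate $|x|^2$. Moreover,

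$$|\nabla^2\varphi|\le d^{-1/2}|\Delta\varphi|+\big|\nabla^2\varphi-\tfrac1dI\Delta\varphi\big| .$$

So there is a smooth periodic $\varphi$ with $\lambda\|\nabla^2\varphi\|_1<\eta\|\Delta\varphi\|_1$. Choose a smooth periodic $\xi$ with $|\xi|\le\eta$ and

$$\gamma:=-\int\xi\Delta\varphi-\lambda\|\nabla^2\varphi\|_1>0 .$$

Put $\xi_n:=\xi(n\,\cdot)$ and $\varphi_n:=\varphi(n\,\cdot)$. By (4), $\langle S\xi_n,\varphi_n\rangle_A\ge\gamma n^2-C$, whereas $\|\varphi_n\|_A\le Cn$. Hence $\|S\xi_n\|_A\to\infty$. Since $S\xi_n$ is $1/n$-periodic, the same holds on every ball. □

### 3.5 Discrete setting

Let $h=1/n$. We identify functions on the grid $h\mathbb Z^d/\mathbb Z^d$ with functions on $\Omega$ that are constant on each pixel. With the forward and backward difference quotients $\partial_i^\pm$ we put

$$\nabla_h:=(\partial_i^+)_i,\qquad \nabla_h^2:=(\partial_i^-\partial_j^+)_{i,j}.$$

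Replacing $\nabla,\nabla^2$ by $\nabla_h,\nabla_h^2$ defines an inner product $\langle\cdot,\cdot\rangle_{A,h}$ and a nonexpansive solution map $S^h$. This is the periodic version of the discrete Hessian model in [8]. In pixel units its weights are $\alpha/h^2$ and $\beta/h^2$, so their ratio is still $\lambda$.

We compare the two models by smoothing the solution, as Wang and Lucier [19] did for the ROF model.

**Theorem 3.7** *Let $f\in BV(\Omega)\cap L_\infty(\Omega)$. There are $C,\delta_0>0$ with the following property. Let $g^h$ consist of the grid values of $\rho_\varepsilon*f$ plus any grid function $\xi$ with $|\xi|\le\eta$. If $\delta:=(h/\varepsilon)^{2/3}+\eta\le\delta_0$, then*

$$\varepsilon\,\big\|\nabla_hS^hg^h-\nabla S(\rho_\varepsilon*f)\big\|_2^2\le C\delta .$$

*If $f$ is also a cartoon image, then for every ball as in (11) and small $\varepsilon$,*

$$\frac1\varepsilon\int_{B_r}\big|\varepsilon\nabla_hS^hg^h-p(a,t/\varepsilon)\,\nu\big|^2\le C(\varepsilon+\delta).$$

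**Proof.** The second estimate follows from the first and (12). Let $g:=\rho_\varepsilon*f$ and $u:=Sg$, with dual field $\sigma$. For $j=1,2$ we have $\|\nabla^jg\|_\infty\le C\varepsilon^{-j}$ and $\|\nabla^jg\|_1\le C\varepsilon^{1-j}$. By Lemma 3.1 i), both $w=g$ and $w=u$ therefore satisfy

$$\|w\|_{H^1}^2+\|\nabla^2w\|_1\le C\varepsilon^{-1},\qquad \|w\|_{H^2}^2\le C\varepsilon^{-3}. \tag{18}$$

Let $\ell:=h^{1/3}\varepsilon^{2/3}$, so that $h/\ell=(\ell/\varepsilon)^2\le\delta\le1$, and write $\bar w:=\rho_\ell*w$. Suppose that each component of $W(x)$ is an average of values of the same component of $\bar w$ within distance $Ch$ of $x$. Then

$$\|W-\bar w\|_q\le Ch\min\{\|\nabla w\|_q,\ \ell^{-1}\|w\|_q\},\qquad 1\le q\le\infty . \tag{19}$$

Indeed, within distance $Ch$ of $x$, the quantity $|\nabla\bar w|$ is at most a constant times the mean of $|\nabla w|$, or of $|w|/\ell$, over $B_{C\ell}(x)$.

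*Smoothing the data.* We have $\nabla(g-\bar g)=(\rho_\varepsilon-\rho_\ell*\rho_\varepsilon)*Df$. This kernel is $O(\ell\varepsilon^{-d-1})$ and is supported in $B_{2\varepsilon}$. Hence $\nabla_h(g-\bar g)$ has $L_1$ norm $O(\ell/\varepsilon)$. Its maximum norm is $O(\ell/\varepsilon^2)$, and $|g-\bar g|\le C\ell/\varepsilon$. It follows that $\|g-\bar g\|_{A,h}^2\le C\delta/\varepsilon$. As $S^h$ is nonexpansive, it suffices to estimate $u^h:=S^h(\bar g+\xi)$.

*A discrete dual field.* The function $z:=\bar g-\bar u$ solves

$$\mu z-\Delta z=\lambda\sum_{i,j}\partial_i\partial_j\bar\sigma_{ij}.$$

Let $\pi_i^\pm w(x):=\int_0^1w(x\pm she_i)\,ds$, so that $\partial_i^\pm=\pi_i^\pm\partial_i$, and let $\Pi:=\prod_i\pi_i^+\pi_i^-$. Define $y_i$ by applying all factors of $\Pi$ except $\pi_i^-$ to $\partial_iz$. Define $\tau_{ij}$ by applying all factors except $\pi_i^+$ and $\pi_j^-$ to $\bar\sigma_{ij}$. Applying $\Pi$ to the equation for $z$, restricting to the grid and summing by parts, we find

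$$\int(\mu\,\Pi z\,\varphi+y\cdot\nabla_h\varphi)=\lambda\int\tau:\nabla_h^2\varphi$$

for every grid function $\varphi$.

By (19), $\|\tau-\bar\sigma\|_\infty\le C\delta$. If $\delta_0$ is small, there is thus a number $\kappa=O(\delta)$ in $[0,1]$ such that $\tau':=(1-\kappa)\tau-\xi I/\lambda$ satisfies $|\tau'|\le1$. The residual of $\tau'$ is

$$\begin{aligned}\Lambda(\varphi)&:=\langle z+\xi,\varphi\rangle_{A,h}-\lambda\int\tau':\nabla_h^2\varphi\\&\phantom{:}=\int\mu\big(z+\xi-(1-\kappa)\Pi z\big)\varphi+\int\big(\nabla_hz-(1-\kappa)y\big)\cdot\nabla_h\varphi .\end{aligned}$$

By (18) and (19), its dual norm satisfies

$$\|\Lambda\|^2\le C(h^2\varepsilon^{-3}+\kappa^2\varepsilon^{-1}+\eta^2)\le C\delta/\varepsilon .$$

*The duality gap.* Lemma 3.1 ii) holds for $u^h$ by the same proof, with a dual field that need not be symmetric. Subtracting its equation from the definition of $\Lambda$ and taking $\varphi=u^h-\bar u$ on the grid, we get

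$$\|u^h-\bar u\|_{A,h}^2\le\|\Lambda\|^2+2\lambda\int\big(|\nabla_h^2\bar u|-\tau':\nabla_h^2\bar u\big).$$

By (18) and (19), the last integral differs by $O(\delta/\varepsilon)$ from $\int(|\nabla^2\bar u|-\bar\sigma:\nabla^2\bar u)$. Using $\|\nabla^2\bar u\|_1\le\|\nabla^2u\|_1$ and (4), we obtain

$$\int\big(|\nabla^2\bar u|-\bar\sigma:\nabla^2\bar u\big)\le\frac1\lambda\langle g-u,\,u-\rho_\ell*\rho_\ell*u\rangle_A\le C\ell^2\|g-u\|_{H^2}\|u\|_{H^2}\le\frac{C\delta}{\varepsilon}.$$

The middle step is Parseval's identity together with $|1-\hat\rho(\omega)^2|\le C|\omega|^2$. Finally, $\|\nabla_h\bar u-\nabla u\|_2^2\le C\ell^2\|u\|_{H^2}^2\le C\delta/\varepsilon$. The triangle inequality completes the proof. □

## A Appendix

The first lemma is proved by differentiating a regularized Euler equation. This is a standard device for functionals of linear growth; see [9, 11, 14].

**Lemma A.1** *Let $g\in H^2(\Omega)$ and $u=Sg$. Then, with $C$ depending only on $d,\alpha,\beta,r$,*

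$$\|\nabla^2u\|_{L_2(B_{r/2})}^2\le C\big(1+\|g\|_{H^2(B_r)}^2+\|u\|_{H^1(B_r)}^2\big).$$

**Proof.** For $0<\kappa<1$ let $j(Y):=(\kappa^2+|Y|^2)^{1/2}+\frac\kappa2|Y|^2$. Let $u_\kappa$ minimize

$$F_\kappa(v):=\frac\alpha2\|g-v\|_A^2+\beta\int j(\nabla^2v).$$

As in Lemma 3.1 i), $\|u_\kappa\|_{H^2}\le C\|g\|_{H^2}$. By strong convexity,

$$\frac\alpha2\|u_\kappa-u\|_A^2\le F(u_\kappa)-F(u)\le F_\kappa(u)-F(u)\to0\quad\text{as }\kappa\to0 .$$

Since $j''$ is bounded and uniformly positive definite, difference quotients give $u_\kappa\in H^3(\Omega)$.

Put $Y:=\nabla^2u_\kappa$, $\sigma_\kappa:=j'(Y)$, $Q:=j''(Y)$ and $z:=\partial_iu_\kappa$. Then $|\sigma_\kappa|\le1+\kappa|Y|$, and the bilinear form $Q$ satisfies $0\le Q\le|Y|^{-1}+\kappa$. The differentiated Euler equation reads

$$\langle z-\partial_ig,\varphi\rangle_A+\lambda\int\partial_i\sigma_\kappa:\nabla^2\varphi=0,\qquad \partial_i\sigma_\kappa=Q\,\nabla^2z .$$

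Let $\zeta:=\chi^2$, where $\chi\in C_c^\infty(B_r)$, $0\le\chi\le1$ and $\chi=1$ on $B_{r/2}$. Then $|\nabla\zeta|^2+|\nabla^2(\zeta^2)|\le C\zeta$. Take $\varphi=\zeta^2z$ and put $N:=\nabla\zeta\otimes\nabla z+\nabla z\otimes\nabla\zeta$. Completing the square and integrating by parts, we find

$$\begin{aligned}\int\partial_i\sigma_\kappa:\nabla^2\varphi&=\int Q(\zeta\nabla^2z,\ \zeta\nabla^2z+2N)+\int z\,\partial_i\sigma_\kappa:\nabla^2(\zeta^2)\\&\ge-\int Q(N,N)-\int\sigma_\kappa:\partial_i\big(z\nabla^2(\zeta^2)\big)\\&\ge-C\int_{B_r}\big(\zeta|Y|+|z|\big)-C\kappa\|u_\kappa\|_{H^2}^2 .\end{aligned}$$

Young's inequality gives

$$\langle z-\partial_ig,\zeta^2z\rangle_A\ge\frac12\int\zeta^2|\nabla z|^2-C\big(\|g\|_{H^2(B_r)}^2+\|z\|_{L_2(B_r)}^2\big).$$

Summing over $i$, we arrive at

$$\int\zeta^2|Y|^2\le C\int\zeta|Y|+C\big(1+\|g\|_{H^2(B_r)}^2+\|u_\kappa\|_{H^1(B_r)}^2\big)+C\kappa\|u_\kappa\|_{H^2}^2 .$$

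We absorb the first term on the right by Young's inequality and let $\kappa\to0$. □

**Lemma A.2** *Under (11), the function $\nabla(\rho_\varepsilon*f)-\varepsilon^{-1}a\,k(t/\varepsilon)\,\nu$ is bounded in $L_2(B_{2r})$ for small $\varepsilon$.*

**Proof.** On $B_{2r}$ we have

$$\nabla(\rho_\varepsilon*f)(x)=\rho_\varepsilon*\big(\nabla f_0+1_{\{t>0\}}\nabla a\big)(x)+\int_\Gamma\rho_\varepsilon(x-y)\,a(y)\nu(y)\,d\mathcal H^{d-1}(y).$$

The first term is bounded in $L_2$. The surface integral and $k(t/\varepsilon)$ both vanish if $|t(x)|\ge\varepsilon$.

Otherwise let $y_0$ be the point of $\Gamma$ nearest to $x$. Then $\Gamma\cap B_\varepsilon(x)$ lies in a piece of $\Gamma$ of the form

$$y=y_0+y'+\gamma(y')\nu(x),\qquad y'\perp\nu(x),\quad |y'|<2\varepsilon,$$

with $|\gamma|\le C\varepsilon^2$ and $|\nabla\gamma|\le C\varepsilon$. Since $|\nabla\rho_\varepsilon|\le C\varepsilon^{-d-1}$, the integrand, including the area element, equals

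$$\rho_\varepsilon\big(t(x)\nu(x)-y'\big)\,a(x)\nu(x)+O(\varepsilon^{1-d}).$$

Integration over $y'$ gives $\varepsilon^{-1}a(x)k(t(x)/\varepsilon)\nu(x)+O(1)$. □

## References

[1] K. Bredies and M. Holler. Higher-order total variation approaches and generalisations. *Inverse Problems*, 36:123001, 2020.

[2] K. Bredies, K. Kunisch, and T. Pock. Total generalized variation. *SIAM Journal on Imaging Sciences*, 3:492–526, 2010.

[3] V. Caselles, A. Chambolle, and M. Novaga. The discontinuity set of solutions of the TV denoising problem and some extensions. *Multiscale Modeling and Simulation*, 6:879–894, 2007.

[4] A. Chambolle and M. Łasica. Inclusion and estimates for the jumps of minimizers in variational denoising. arXiv:2312.01900.

[5] A. Chambolle and P.-L. Lions. Image recovery via total variation minimization and related problems. *Numerische Mathematik*, 76:167–188, 1997.

[6] G. Dal Maso, I. Fonseca, G. Leoni, and M. Morini. A higher order model for image restoration: the one dimensional case. arXiv:0709.1425.

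[7] P. L. Davies and A. Kovac. Local extremes, runs, strings and multiresolution. *Annals of Statistics*, 29:1–65, 2001.

[8] S. Didas, S. Setzer, and G. Steidl. Combined ℓ₂ data and gradient fitting in conjunction with ℓ₁ regularization. Preprint 143, DFG-SPP 1114, 2006; *Advances in Computational Mathematics*, 30:79–99, 2009.

[9] M. Fuchs and J. Müller. A higher order TV-type variational problem related to the denoising and inpainting of images. arXiv:1803.09979.

[10] B. Komander, D. A. Lorenz, and L. Vestweber. Denoising of image gradients and total generalized variation denoising. arXiv:1712.08585.

[11] M. Łasica and P. Rybka. Existence of $W^{1,1}$ solutions to a class of variational problems with linear growth on convex domains. arXiv:2001.00815.

[12] E. Mammen and S. van de Geer. Locally adaptive regression splines. *Annals of Statistics*, 25:387–413, 1997.

[13] D. Ornstein. A non-inequality for differential operators in the $L_1$ norm. *Archive for Rational Mechanics and Analysis*, 11:40–49, 1962.

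[14] A. Porretta. On the regularity of the total variation minimizers. arXiv:1909.01695.

[15] L. I. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60:259–268, 1992.

[16] E. M. Stein. *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press, 1993.

[17] D. Strong and T. Chan. Edge-preserving and scale-dependent properties of total variation regularization. *Inverse Problems*, 19:S165–S187, 2003.

[18] T. Valkonen. The jump set under geometric regularisation. Part 2: Higher-order approaches. arXiv:1407.2334.

[19] J. Wang and B. J. Lucier. Error bounds for finite-difference methods for Rudin–Osher–Fatemi image smoothing. *SIAM Journal on Numerical Analysis*, 49:845–868, 2011.
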